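# Fooling Every Monotone Bandit Policy: A Sharp Threshold for Belief Inertia

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *monotone* bandit policies. Such a policy decides from the lifetime counts and empirical means, and raising one arm's mean never makes another arm more likely. Mendelson and Tadmor showed that three policies of this kind suffer linear regret after a single breakpoint, an effect they call belief inertia. We determine how far this effect extends. With two arms, one breakpoint forces regret at least $\lfloor T/2\rfloor/8$ on every monotone policy. For each fixed $K\ge3$, the best worst-case regret $V_K(T,\Gamma)$ of a monotone policy against $\Gamma$ breakpoints satisfies, up to logarithmic factors,
$$
\min\{T,\ \Gamma\,T^{1/(K+1)}\}\ \lesssim\ V_K(T,\Gamma)\ \lesssim\ \sqrt{\Gamma^{1+1/K}\,T}.
$$
Thus a third arm lowers the cost of one breakpoint from $T$ to essentially $\sqrt T$. The number of breakpoints needed to force nearly linear regret on every monotone policy is $T^{K/(K+1)}$, up to logarithmic factors. The lower-bound constructions use deterministic rewards. The upper bound holds for all reward distributions on $[0,1]$. The two bounds do not determine the regret exponent for intermediate $\Gamma$.

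## 1 Introduction

In a multi-armed bandit, a learner repeatedly picks one of $K$ arms and sees the reward of that arm alone. With fixed reward distributions, the best worst-case regret over $T$ rounds has order $\sqrt{KT}$. If the distributions change at $\Gamma$ breakpoints, it has order $\sqrt{K\Gamma T}$ up to logarithmic factors (Auer et al., 2002; Zhou et al., 2020).

The classical policies fall far short of the second rate. Mendelson and Tadmor (2025) prove that, for every $K\geq2$, one breakpoint forces linear regret on Explore-Then-Commit, $\epsilon$-greedy, and UCB. They attribute this to *belief inertia*: a long history fixes the empirical means, and new observations barely move them. Each of their proofs uses the details of one policy, and they do not claim that the effect is general.

The three policies share two features. They use only lifetime counts and reward sums, and they respond to those sums monotonically. We ask whether these features alone cause inertia. The question covers every exploration bonus, including randomized bonuses and bonuses that depend on the whole vector of counts.

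For two arms the answer is yes. For $K\ge3$ it depends on the number of breakpoints, and the transition occurs at
$$
\Gamma\approx T^{K/(K+1)}.
$$
Equivalently, a monotone policy of age $T$ can follow stationary segments of length about $T^{1/(K+1)}$, but not substantially shorter ones.

The exponent comes from a count. Within $L$ rounds, a policy can reach about $L^K$ count vectors. At each of them, monotonicity allows essentially one threshold on a given reward sum. That sum lies in a range of length $T$ and moves by at most $L$. To notice the movement, the policy needs about $T/L$ thresholds, which requires $L^{K+1}\gtrsim T$.

We make three contributions.

1. We extend the linear one-breakpoint lower bound to every monotone policy on two arms.
2. For every $K$, we prove that each breakpoint can cost a monotone policy about $T^{1/(K+1)}$. The main difficulty is that a policy can steer its statistics toward its own thresholds. We prevent this by randomizing the instance at every time scale.
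3. For $K\ge3$, we construct a deterministic monotone policy with regret $\widetilde O(\sqrt{\Gamma^{1+1/K}T})$. Hence the threshold is sharp, and the linear one-breakpoint bound does not extend to the class. With one breakpoint, this policy also avoids the $T^{2/3}$ regret that Mendelson and Tadmor prove for every window of sliding-window UCB.

## 2 Related work

The closest work is that of Mendelson and Tadmor (2025), whose bounds concern individual policies. Related arguments exploit mean-based learners in auctions (Braverman et al., 2018). Schneider and Vodrahalli (2024) prove linear regret for stationary full-information learners that treat a window of rewards symmetrically. Monotonicity conditions also arise in truthful bandit mechanisms (Babaioff et al., 2009).

Known algorithms for changing environments keep more than lifetime statistics. They use recursively updated weights (Auer et al., 2002; Zhang, 2026), windows or discounts (Garivier and Moulines, 2011), or restarts (Auer et al., 2019; Zhou et al., 2020). To our knowledge, no published result bounds dynamic regret over the whole monotone class.

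Our construction borrows two ideas. The first is that actions can carry information, as in the external memory of Peshkin et al. (1999) and the communication through pulls of Boursier and Perchet (2019). The second is to monitor inferior arms at dyadic scales matched to their gaps, as in Auer et al. (2019).

## 3 Model and notation

Let $T\ge K\ge2$ and $1\le\Gamma\le T$. The reward vectors $X(t)\in[0,1]^K$ are independent across rounds and have means $\mu_{i,t}$. A breakpoint is a round whose reward distribution differs from that of the previous round. The regret of a policy $\pi$ on an instance $\nu$ is
$$
R_T(\pi,\nu)=\mathbb E\sum_{t=1}^T\Big(\max_i\mu_{i,t}-\mu_{A_t,t}\Big).
$$

Let $N_i$ be the number of selections of arm $i$ so far, and let $S_i$ be the sum of its observed rewards. We call $(N,S)$ the *state*. It determines the round number.

A policy is **monotone** if it selects arm $i$ with probability $\pi_i(N,S)$, using fresh randomness, where
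$$
\pi_i(n,s)\text{ is nondecreasing in }s_i\text{ and nonincreasing in }s_j\text{ for all }j\ne i .
$$
The dependence on $n,K,T,\Gamma$ is unrestricted.

A policy is monotone if it maximizes indices $f_i(s_i,n,\omega)$ that are nondecreasing in $s_i$, where $\omega$ is fresh randomness and ties follow an order independent of the rewards. This includes Explore-Then-Commit, $\epsilon$-greedy, UCB, KL-UCB, and Beta or Gaussian Thompson sampling. Define
$$
V_K(T,\Gamma)=\inf_{\pi\text{ monotone}}\ \ \sup_{\nu\text{ with at most }\Gamma\text{ breakpoints}}R_T(\pi,\nu).
$$

The positive constants $c$ and $C$ depend only on $K$ and may change between occurrences. The proofs use two standard facts.

- Every policy has regret at least $c\sqrt T$ on some stationary Bernoulli instance (Auer et al., 2002).
- A sum of $n$ martingale differences, each in a predictable interval of length one, exceeds $x$ in absolute value with probability at most $2e^{-2x^2/n}$ (Azuma–Hoeffding).

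## 4 Organization

Section 5 treats two arms. Section 6 states the main theorem, proves its lower and upper bounds, and derives the threshold.

## 5 Two arms: belief inertia is unavoidable

With two arms, the count of arm 1 determines the other count. Two runs can therefore exchange order only by passing through the same count vector, where monotonicity compares them directly.

**Theorem 1.** *For every $T\ge2$, $V_2(T,1)\ge\lfloor T/2\rfloor/8$.*

*Proof.* Put $h=\lfloor T/2\rfloor$, and let arm 2 always pay $1/4$. In the instance $\nu$, arm 1 always pays $1/2$. In $\nu'$, it pays $1$ through round $h$ and $0$ afterward.

Couple the runs by selecting arm 1 when a common uniform variable falls below $\pi_1$. Let $n(t)$ and $n'(t)$ be the two counts of arm 1 after round $t$. Suppose these counts are equal and the sum of arm 1 is at least as large under $\nu'$. Then a selection of arm 1 under $\nu$ implies one under $\nu'$.

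By induction, $n'(t)\ge n(t)$ for $t\le h$. After round $h$, the sum of arm 1 under $\nu'$ stays at $z=n'(h)$. This is at least $n(t)/2$ while $n(t)\le2z$. The same induction gives
$$
n'(t)\ge\min\{n(t),2z\}\qquad(t\ge h).
$$
Let $Y=T-n(T)$. Then $h-Y\le z\le h$, so
$$
n'(T)-z\ge\min\{T-Y-z,\ z\}\ge h-Y .
$$
Hence $R_T(\pi,\nu)=\mathbb EY/4$ and $R_T(\pi,\nu')\ge(h-\mathbb EY)/4$. One of these is at least $h/8$. ∎

## 6 Three or more arms

### 6.1 Main result

**Theorem 2.** *For every $K\ge3$, $T\ge K$, and $1\le\Gamma\le T$,*
$$
\boxed{\ \frac{c\,\min\{T,\ \Gamma\,T^{1/(K+1)}\}}{(\ln T)^4}\ \le\ V_K(T,\Gamma)\ \le\ C(\ln T)^{(K+3)/2}\sqrt{\Gamma^{1+1/K}\,T}.\ }
$$
*The upper bound is attained by a deterministic policy.*

### 6.2 Proof intuition and proof map

**Proof intuition.** At most states, the next $L$ actions of a monotone policy hardly depend on the next $L$ rewards. The lower bound repeatedly drives the policy to such states. The upper bound makes use of the $L^K$ available thresholds by running a binary search whose digits are stored in the counts. Three arms are needed to recover from the counts which step of the search is in progress.

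**Proof map.**

1. Lemma 3 shows that few states are sensitive to new rewards.
2. Lemma 4 shows that a policy with few mistakes spreads over many states. Together, these lemmas give the lower bound.
3. Lemma 5 implements a small program as a monotone policy.
4. Lemma 6 shows that such a program can read the reward sums accurately.
5. Lemma 7 bounds the number and cost of the program's epochs, which gives the upper bound.

### 6.3 A sensitivity-counting lemma

**Proof intuition.** A monotone function with values in $[0,1]$ can rise by at most one along a line. Its local variation is therefore small at most points.

Fix a monotone policy and an integer $1\le L\le T$. Extend $\pi_i(n,\cdot)$ to $\mathbb R^K$ by clamping each $s_j$ to $[0,n_j]$, which preserves monotonicity. Let $v_i$ have entry $+1$ in coordinate $i$ and $-1$ elsewhere. Define
$$
\psi(n,s)=\sum_{n'\in n+\{0,\dots,L-1\}^K}\ \sum_{i=1}^K\big[\pi_i(n',s+Lv_i)-\pi_i(n',s-Lv_i)\big].
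$$
We also use the coordinates
$$
x(n,s)=(2s_i-n_i,\ 2n_i-2s_i)_{i=1}^K\in\mathbb R^{2K}.
$$
Rewards $1$, $1/2$, and $0$ move the selected arm's pair by $(1,0)$, $(0,1)$, and $(-1,2)$, respectively.

**Lemma 3 (Sensitivity counting).**

*(i) Start at $(n,s)$, and consider two deterministic reward sequences for the next $L$ rounds. The two action sequences can be coupled to agree with probability at least $1-\psi(n,s)$.*

*(ii) Let $\mathcal X\subset[0,T]^{2K}$ be a set of states whose images under $x$ are pairwise at sup-distance at least $L$. Then*
$$
\sum_{(n,s)\in\mathcal X}\psi(n,s)\le CL^K(T/L)^{2K-1}.
$$

*Proof.* (i) Use a maximal coupling in each round while the actions agree. At a common count vector $n'$, both sum vectors lie in $s+[0,L]^K$. Both probabilities of selecting arm $i$ therefore lie between $\pi_i(n',s-Lv_i)$ and $\pi_i(n',s+Lv_i)$. The probability of a first disagreement at $n'$ is at most the $n'$-term of $\psi$. Each $n'$ is visited at most once, so summing proves the claim.

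(ii) Partition the state space into cubes of side $L$ with lower corners $(\bar n,\bar s)\in L\mathbb Z^{2K}$. Each cube contains at most $5^{2K}$ points of $\mathcal X$. On such a cube, monotonicity gives
$$
\psi\le\sum_{n'\in\bar n+\{0,\dots,2L-1\}^K}\ \sum_i\big[\pi_i(n',\bar s+2Lv_i)-\pi_i(n',\bar s-2Lv_i)\big].
$$
Fix $n'$ and $i$. The corners $\bar s$ lie on at most $K(T/L+1)^{K-1}$ lines parallel to $v_i$. Along each line the brackets telescope to at most $4$. There are at most $(T/L+1)^K(2L)^K$ pairs $(\bar n,n')$. Multiplying these bounds proves the claim. ∎

### 6.4 A multiscale instance

**Proof intuition.** A policy with small regret must follow the best arm, so the adversary can move its state. One random displacement is not enough, because the policy could pay once to reach a sensitive region. We therefore insert fresh displacements at every scale.

Let $T$ be sufficiently large in terms of $K$, and set
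$$
b=\lceil8K\ln T\rceil,\qquad L=\lfloor T^{1/(K+1)}/b^2\rfloor .
$$
Assume $\Gamma\ge2b$. Let $D$ be the largest integer such that
$$
b^D\le\min\{\Gamma/2,\ T/(Lb^2)\},\tag{1}
$$
and put $B=\lfloor T/(8KLb^D)\rfloor$. Then $1\le D\le\ln T$ and $B\ge1$.

Take a complete $b$-ary tree of height $D$, with leaves at height zero. Give its nodes independent uniform labels:

- The root has a label in $\{0,\dots,B-1\}^{2K}$.
- Every other internal node has a label in $\{0,\dots,b-3\}^{2K}$.
- Every leaf has a label in $\{1,2\}$.

Each node defines a *block* of rounds. In every round, one arm has a positive reward and all others pay zero. The block of a leaf with label $i$ has $L$ rounds, in which arm $i$ pays $1$.

The block of an internal node with height $h$ and label $\xi$ begins with a steering phase. For $i=1,\dots,K$ in turn, arm $i$ pays $1$ for $\xi_{2i-1}Lb^h$ rounds and then $1/2$ for $\xi_{2i}Lb^h$ rounds. The blocks of the children follow. A policy that always selects the paying arm moves $x$ by exactly $Lb^h\xi$ during the steering phase.

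The instance is the root's block, with its last reward vector continued until round $T$. This block fits in the horizon. The root's steering takes at most $T/4$ rounds, all other steering takes at most $2KDb\cdot Lb^D\le T/4$, and the leaves take at most $T/b^2$. The number of constant pieces is at most $b^D+2Kb^D/(b-1)\le\Gamma$.

A *mistake* is a selection of an arm that pays zero. A node of height $h\ge0$ is *costly* if its block contains more than $Lb^{h-1}/4$ mistakes. A leaf is *clean* if neither it nor any ancestor is costly.

**Lemma 4 (Separation).** *Fix a leaf $z$, the policy's random numbers, and all labels except those of the proper ancestors of $z$. Consider two different labelings of these ancestors, both of which make $z$ clean. The two values of $x$ at the start of $z$'s block are at sup-distance at least $L$.*

*Proof.* Let $h$ be the height of the highest ancestor whose labels differ. The runs coincide until that ancestor's block begins.

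From then until the start of $z$, mistake-free play would move $x$ by $\sum_{k=1}^hLb^k\xi^{(k)}$ plus a vector common to both runs. Here $\xi^{(k)}$ is the label of the ancestor at height $k$. In some coordinate, the two mistake-free displacements differ by at least
$$
Lb^h-(b-3)L\sum_{k=1}^{h-1}b^k\ \ge\ \frac{2Lb^h}{b-1}\ \ge\ 2Lb^{h-1}.
$$
Each mistake changes the displacement by at most $2$ in sup norm. The ancestor is costly in neither run, so each run deviates by at most $Lb^{h-1}/2$. The remaining distance is at least $Lb^{h-1}\ge L$. ∎

### 6.5 Proof of the lower bound

If $T$ is bounded in terms of $K$, or if $\Gamma<2b$, the claim follows from the stationary bound $c\sqrt T$. Otherwise use the random instance above.

Fix a leaf $z$, and let $\psi_z$ be the value of $\psi$ at the start of its block. Since $(1-2/b)^{2KD}\ge1/2$, the number of labelings of its proper ancestors is
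$$
\big(B(b-2)^{D-1}\big)^{2K}\ge c\,\big(T/(Lb)\big)^{2K}.
$$
Condition as in Lemma 4. These labelings are equally likely, and those that make $z$ clean produce separated states. Lemma 3(ii) gives
$$
\mathbb E\big[\psi_z\mathbf 1\{z\text{ is clean}\}\big]\le\frac{CL^{K+1}b^{2K}}{T}\le\frac{C}{b^2}.
$$
For large $T$, Markov's inequality yields $\mathbb P(z\text{ is clean},\ \psi_z>1/4)\le1/8$.

The label of $z$ is independent of the history before its block. If the two possible labels lead to the same actions, one of them produces at least $L/2$ mistakes and makes $z$ costly. By Lemma 3(i), the conditional probability that $z$ is not costly is therefore at most $(1+\psi_z)/2$. Hence $\mathbb P(z\text{ is clean},\ \psi_z\le1/4)\le5/8$.

Thus, in expectation, at least $b^D/4$ leaves are not clean. The maximal costly nodes have disjoint blocks and cover these leaves. Each such node contains more than $L/(4b)$ mistakes per leaf it covers. Since a mistake costs at least $1/2$, the regret averaged over labels is at least
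$$
\frac{Lb^D}{32b}\ \ge\ \frac{\min\{\Gamma L/2,\ T/b^2\}}{32b^2}\ \ge\ \frac{c\min\{\Gamma T^{1/(K+1)},\ T\}}{(\ln T)^4}.
$$
The first inequality uses the maximality of $D$ in (1). Some fixed labeling attains this average. ∎

### 6.6 Storing a program in the counts

**Proof intuition.** We keep all counts congruent modulo a number $P$ and use the common residue as memory. While one count moves, the others retain the old value. With at least three arms, we can tell which count is moving.

Fix integers $G\ge1$ and $H\ge5$, and let $P=GH$. A *program* has a line number $h\in\{0,\dots,H-1\}$, a memory $q\in\{0,\dots,G-1\}$, and registers $r\in\mathbb N_0^K$. All are initially zero. As an arbitrary function of $(h,q,r)$, it issues one of two instructions.

- **Batch arm $a$.** Select $a$ exactly $P$ times, add one to $r_a$, and remain on the same line.
- **Test $(j,\theta,q^+,q^-)$.** Let $q'=q^+$ if $S_j\ge\theta$, and $q'=q^-$ otherwise. Select every arm $d=G+q'-q$ times, set the memory to $q'$, and go to the next line. After line $H-1$, go to line $0$ and add one to every register.

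A test with $q^+=q^-$ simply writes to memory. Between instructions,
$$
N_a=Pr_a+Gh+q\qquad\text{for every arm }a.\tag{2}
$$

**Lemma 5 (Implementation).** *For $K\ge3$, every program can be executed by a deterministic monotone policy.*

*Proof.* Order the selections in a test as follows. The first arm is $j$ if $S_j\ge\theta$, and the lowest-numbered other arm otherwise. Select this arm $d$ times. Then select each remaining arm $d$ times, in increasing order. Note that $1\le d<2G<P/2$.

We recover the next selection from the counts by considering their residues modulo $P$.

*All residues are equal.* The program is between instructions, and (2) determines $(h,q,r)$. Make the first selection of the corresponding instruction.

*All residues but one are equal.* The exceptional arm $a$ is unique because $K\ge3$. Let $\sigma\in\{1,\dots,P-1\}$ be its excess over the others modulo $P$.

- If $\sigma\ge2G$, a batch or the last arm of a test is in progress. Select $a$.
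- If $\sigma<2G$, a batch or the first arm of a test is in progress, since the last arm of a test has $\sigma\ge P-d>2G$. Subtracting $\sigma$ from $N_a$ recovers the counts at which the instruction was issued. For a test, the identity of $a$ also reveals the answer, and hence $d$. The next selection is determined.

*All other cases.* A test is in progress. The residues lie on an arc of length $d<P/2$, with the finished arms at its leading end. Select the lowest-numbered arm that is not at that end.

At count vectors that never occur, select arm 1. Rewards are consulted only in the first case, where raising $S_j$ can only change the selection to $j$. The policy is therefore monotone. ∎

**Binary search.** Suppose a number $y\in\{0,\dots,2^e-1\}$ is stored in the registers and is currently zero. For $k=e-1,\dots,0$, test whether $S_j\ge\theta+(y+2^k)\eta$. If so, batch the arm that holds bit $k$ until that bit equals one.

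The final $y$ is either zero or a value that was accepted. Likewise, $y+1$ is either $2^e$ or a value that was rejected. Since $S_j$ never decreases,
$$
S_j^{\rm start}-\eta\ \le\ \theta+y\eta\ \le\ S_j^{\rm end},\tag{3}
$$
provided that $\theta\le S_j\le\theta+2^e\eta$ throughout the search.

### 6.7 The tracking program

**Proof intuition.** The program compares the recent rewards of each arm with those of an incumbent. It needs accurate readings of the sums, but it retains only their last few digits in memory. The leading digits of a sum are expensive to find. They are therefore found rarely and kept in that arm's own register.

Take $G=\lceil C(\ln T)^K\rceil$ and $H=\lceil C\ln T\rceil$, with $C\ge5$ large enough for the program below. Let $\beta$ be the least power of two with $\beta^K\ge2400\Gamma$. Set
$$
M=200(K+1),\qquad u=PM\beta\le C(\ln T)^{K+1}\Gamma^{1/K}.\tag{4}
$$
We will prove the regret bound $C\sqrt{u\Gamma T}\ln T$. It is trivial if $u\Gamma>T$. Otherwise define the integer $J\ge0$ and the number $m$ by
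$$
u4^J\le T/\Gamma<u4^{J+1},\qquad m=u2^J .\tag{5}
$$

The memory holds an *incumbent* $i$ and levels $l_a\in\{0,\dots,J\}$, with $l_i=J$. The other arms are *challengers*. Initially $i=1$ and all challengers have level zero. Put
$$
\beta_a=\beta2^{l_a},\qquad m_a=u2^{l_a},\qquad w_a=T2^{l_a-J}.
$$
The registers define three quantities for each arm $a$:

- its *digit* $r_a\bmod\beta_a$;
- its *counter* $k_a=\lfloor r_a/(M\beta_a)\rfloor$;
- its *pointer* $p_a=(k_a-k_i)\bmod2^{J-l_a}$.

A *cycle* is one pass through the lines, and cycles are grouped into *epochs*. Each cycle has four steps.

1. **Locate.** This step runs only in the first cycle of an epoch. For each challenger $j$, batch $j$ until $p_j=0$. Then search for $S_j$ with $y=p_j$, $\theta=0$, and $\eta=w_j$.
2. **Read.** Let $y$ be the concatenation of all $K$ digits, so that $2^e=\prod_a\beta_a$. For each arm $j$, search for $S_j$ with $\theta=p_jw_j$ and $\eta=3w_j2^{-e}$. The *reading* $\phi_j$ is $(\theta+y\eta)/m_j$, rounded to the nearest multiple of $0.01$. After each search, store $\phi_j\bmod2$ and batch every arm until its digit is zero.
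3. **Decide.** Apply the rules below.
4. **Fill.** Using the updated levels, batch each arm $a$ until $r_a\equiv-1\pmod{M\beta_a}$.

**Decision rules.** In the first cycle of an epoch, every challenger $j$ starts a *trial* with score $Z_j=0$. In each later cycle, add to $Z_j$ the change in $\phi_j-\phi_i$ since the previous cycle. The trial *expires* in the second subsequent cycle in which $2^{l_j}$ divides $k_i$. There are three signals.

- *Takeover*, if $Z_j\ge1$. Arm $j$ becomes the incumbent, and all other levels become zero.
- *Demotion*, if $Z_j\le-8$. The level $l_j$ decreases by one.
- *Promotion*, if the trial expires with $|Z_j|<1$. The level $l_j$ increases by one.

A trial that expires without a signal is immediately replaced by a new one. If any signal occurs, carry out that of the lowest-numbered arm and end the epoch. The epoch also ends, by a *timeout*, whenever $2^J$ divides $k_i$.

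**Lemma 6 (Readings).** *The following statements hold on every sample path.*

*(i) Every epoch has at most $2^J$ cycles, and every cycle has at most $5Km$ rounds.*

*(ii) Consider two cycles of one epoch that are $k$ apart. Between their starts of Step 2, the number of selections of arm $a$ is within $P$ of $km_a$.*

*(iii) If $S_j^\circ$ is the sum of arm $j$ at the start of Step 2, then $|\phi_j-S_j^\circ/m_j|\le0.01$.*

*Proof.* By Step 4 and the final increment, every cycle starts with $M\beta_a\mid r_a$. Step 1 preserves this divisibility and does not batch the incumbent. Step 2 adds at most $K\beta_a<M\beta_a$ to $r_a$.

Hence, after Step 1 of an epoch, every counter advances by exactly one per cycle and the pointers stay fixed. Together with (2), this proves (ii). The timeout rule bounds the length of an epoch. In one cycle, each arm is selected at most $2m$ times by the batches of Step 1, $m$ times by those of Step 2, $m$ times by those of Step 4, and $m$ times by tests. This proves (i).

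For (iii), consider a challenger $j$. Between the start of its search in Step 1 and the last reading of the epoch, it is selected at most $m+2^Jm_j\le2w_j$ times, by (5). Thus (3) gives
$$
p_jw_j\le S_j\le(p_j+3)w_j
$$
during all readings of the epoch. This also holds for the incumbent, for which $p_i=0$ and $w_i=T$. Therefore (3) applies in Step 2.

Since $2^e\ge\beta^K2^J$, (5) gives
$$
\eta\le\frac{3T2^{l_j}}{\beta^K4^J}<\frac{12\Gamma m_j}{\beta^K}\le\frac{m_j}{200}.
$$
During Step 2, arm $j$ is selected at most $P(K\beta_j+1)\le m_j/200$ times. Hence $|\theta+y\eta-S_j^\circ|\le m_j/200$. Rounding adds at most $0.005$ to the error in $\phi_j$. ∎

We now check that the program is well defined. Consecutive readings of an arm within an epoch differ by a number in $[-0.03,1.03]$, so their residues modulo $2$ determine the difference. A trial at level $l$ expires after more than $2^l$ and at most $2^{l+1}$ increments. Thus no demotion occurs at level zero. At level $J$, a timeout precedes expiry, so no promotion occurs.

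Apart from the $K$ levels, the memory takes a number of values bounded in terms of $K$. A cycle contains fewer than $2K$ searches, each with $O(\ln T)$ bits. The stated $G$ and $H$ therefore suffice, with unused lines left idle.

### 6.8 Proof of the upper bound

**Proof intuition.** A better arm soon produces a signal, and so does a worse arm that is sampled too often. Each epoch therefore costs $O(m)$. Within a stationary segment, the signals cannot oscillate.

For each arm, consider the rewards minus their means at its successive selections, padded with zeros. These form a martingale difference sequence. By Azuma–Hoeffding and a union bound, the following event $\mathcal G$ has probability at least $1-2/T$: for every arm and every $n$, any $n$ consecutive terms have a sum of absolute value at most $\sqrt{2n\ln T}$.

Consider $k$ consecutive increments of a trial of $j$, with no breakpoint during them. Put $\delta_j=\mu_i-\mu_j$. Each $a\in\{i,j\}$ is selected at most $3\cdot2^{l_a}m_a$ times in this period. On $\mathcal G$, Lemma 6 shows that the change in $\phi_a$ differs from $k\mu_a$ by at most
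$$
0.02+P/u+\sqrt{6\ln T/u}<1/8,
$$
because $u\ge800P\ge800\ln T$. Consequently,
$$
\big|(\text{change in }Z_j)+k\delta_j\big|<1/4.\tag{6}
$$

Call a cycle *regular* if it is complete, contains no breakpoint, and is neither the first nor the last of its epoch.

**Lemma 7 (Epoch accounting).** *On $\mathcal G$:*

*(i) there are at most $C\Gamma\ln T$ epochs;*

*(ii) every run of consecutive regular cycles has regret at most $80Km$.*

*Proof.* (i) At most $\Gamma+1$ epochs contain a breakpoint or are unfinished at round $T$.

While a given arm $i$ is the incumbent, $k_i$ takes distinct values in distinct cycles, and $k_i\le T/m<4\Gamma2^J$. Hence there are at most $4K\Gamma$ timeouts.

Now consider the epochs contained in one stationary segment. By (6), a takeover requires $\delta_j<0$, so there are fewer than $K$ takeovers. A promotion from level $l$ requires $2^l\delta_j<5/4$. A demotion from level $l+1$ requires $2^{l+2}\delta_j>31/4$. These conditions are incompatible. Between takeovers, each level therefore moves in only one direction, and at most $J$ times. Each segment contributes at most $K^2J+K$ signals, which proves (i).

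(ii) Let the run have $\ell\le2^J$ cycles. Its means, levels, and incumbent are constant, and no signal occurs in it. We claim that
$$
\ell\le20/|\delta_j|\qquad\text{whenever }\delta_j<0\text{ or }2^{l_j}\delta_j\ge9.\tag{7}
$$
By (6), a trial that both starts and expires in the run would end above $-1/4$ in the first case, and below $-8$ in the second. Either outcome is a signal. The $\ell-1$ increments within the run therefore belong to at most two trials. Scores remain in $(-8,1)$, so (6) allows each trial at most $9.25/|\delta_j|$ of these increments. This proves (7).

Let $\Delta=\max_a\mu_a-\mu_i$. Applying (7) to a best arm, when $\Delta>0$, gives $\ell\Delta\le20$. A regular cycle selects each arm $a$ at most $2m_a$ times. The regret of the run is thus at most
$$
2Km\,\ell\Delta+\sum_{j:\ \delta_j>0}2\ell m_j\delta_j .
$$
The first term is at most $40Km$. A summand with $2^{l_j}\delta_j\ge9$ is at most $40m$, by (7). Every other summand is at most $18u2^J=18m$. ∎

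By Lemma 7(i), there are at most $C\Gamma\ln T$ cycles that are not regular, and each costs at most $5Km$. Every maximal run of regular cycles follows one of them and costs at most $80Km$. The complement of $\mathcal G$ contributes at most $2$ in expectation. By (5), the total regret is at most
$$
C\,\Gamma m\ln T\le C\sqrt{u\Gamma T}\,\ln T .
$$
Substituting (4) and applying Lemma 5 completes the proof of Theorem 2. ∎

### 6.9 One-breakpoint and many-breakpoint consequences

**Corollary 8.** *Fix $K\ge3$ and $\gamma\in[0,1]$. Let $\Gamma=\lceil T^\gamma\rceil$ and $T\to\infty$.*

*(i) $V_K(T,1)=T^{1/2+o(1)}$, whereas $V_2(T,1)=\Theta(T)$.*

*(ii) $V_K(T,\Gamma)=T^{1-o(1)}$ if and only if $\gamma\ge K/(K+1)$.*

*(iii) If $(K-1)/(K+1)<\gamma<1$, then $V_K(T,\Gamma)$ exceeds the unrestricted minimax regret by a positive power of $T$.*

*Proof.* Part (i) combines Theorems 1 and 2 with the stationary lower bound. For (ii), the upper exponent $(1+\gamma(1+1/K))/2$ is below one exactly when $\gamma<K/(K+1)$. Otherwise the lower exponent $\min\{1,\gamma+1/(K+1)\}$ equals one. For (iii), EXP3.S has regret $O(\sqrt{K\Gamma T\ln(KT)})$ (Auer et al., 2002). In the stated range, the lower exponent exceeds $(1+\gamma)/2$. ∎

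**Remark 9.** The exact regret exponent for $0<\gamma<K/(K+1)$ remains open, and we have not optimized the logarithms or the constants in $K$. The constructed policy knows $T$ and $\Gamma$. It marks the limit of inertia-based lower bounds and is not proposed for practical use.
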